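# Gaussian Process Bandit Optimization Against Partially Informed Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernelized bandits in which an adaptive adversary corrupts the observations with total budget $C$. The standard model lets the adversary know the reward function, and the resulting cost can exceed $C$ by a factor polynomial in the horizon $T$ or the dimension. We determine, for every kernel, how this cost depends on what the adversary knows. If it has $b$ bits of information, then regret $T^{o(1)}(\sqrt{T\gamma_T}+2^bC)$ is attainable, even though it sees each action before corrupting it. Conversely, regret $2^bC$ is unavoidable up to logarithmic factors, until it reaches the minimax regret against a fully informed adversary. The results apply to domains with polynomially many points and any small constant failure probability, in the worst case over known priors on the RKHS ball. The algorithm defends itself by corrupting its own observations with simulated copies of the attack.

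## 1 Introduction

Bogunovic, Krause and Scarlett [2] introduced the problem of optimizing a function $f$ of bounded Reproducing Kernel Hilbert Space (RKHS) norm from noisy, adversarially corrupted samples. They obtained a corruption term of order $C\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain. They also showed that a term of order $C$ is necessary, and asked whether $C$ must be multiplied by a growing factor. Later lower bounds show that in general it must [4, 5, 16].

These lower bounds use an assumption that [2] comments on in a footnote: *the adversary knows $f$*. This is a strong assumption, since $f$ is usually unknown to everybody and expensive to evaluate. A drifting sensor knows nothing about it, and an attacker may know only a little.

We quantify the effect of this knowledge. Let $\mathsf R_b$ be the optimal regret against an adversary with $b$ bits of information, and let $\mathsf R_{\rm full}$ be the usual minimax regret against a fully informed one. We show that for **every kernel**, up to $T^{o(1)}$ factors and the uncorrupted term $\sqrt{T\gamma_T}$,

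$$\mathsf R_b\;\approx\;\min\{2^bC,\ \mathsf R_{\rm full}\}.$$

An uninformed adversary therefore costs about $C$, whatever the correlations between actions. Each bit doubles the damage, and about $\log_2(\mathsf R_{\rm full}/C)$ bits are as harmful as complete knowledge.

The main difficulty is that an ignorant adversary does not stay ignorant. It watches the player's actions and knows which observations it has altered, so it may come to know more about the maximizer than the player does. The player prevents this by adding decoy attacks to its own data.

**Related work on GP optimization.** Without corruption, the minimax regret is $\sqrt{T\gamma_T}$ up to logarithmic factors for general kernels [20]. Against an informed adversary that sees the current action, [3] attains $\tilde O(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$. For the Matérn kernel, [5] proves a lower bound $\Omega(C^{\nu/(\nu+d)}T^{d/(\nu+d)})$ for deterministic algorithms. The amplification of misspecification is reduced for structured kernels in [21], and action-independent bias is handled in [14]. We need no structure in the kernel or in the shape of the corruption.

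**Related work on corrupted bandits.** The finite-arm problem was studied in [19, 10]. For $d$-dimensional linear bandits, the corruption term is $\tilde\Theta(dC)$ or $\tilde\Theta(\sqrt d\,C)$, according to whether the adversary sees the current action [4, 16, 18]. Attacks that defeat particular algorithms without knowing $f$ appear in [11, 25]. Data-oblivious and data-aware poisoning are separated for an offline problem in [6]. We are not aware of earlier bounds on the optimal regret as a function of the adversary's information.

We borrow several tools:

- The information measure is maximal leakage [12].
- Lemma 1 uses a minimum distance estimator [7].
- Lemma 3 uses the chain-rule argument known as pinning [22, 23], and Lemma 5 is a classical case of the convex-split lemma [1].
- Section 5 uses a duality in the spirit of [8, 9], the epoch scheme of [10], and sparsification by sampling [17].

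**Outline.** Section 2 defines the model. We then treat uninformed adversaries (Section 3), partially informed adversaries (Section 4), and the lower bound (Section 5). Proofs are in the supplementary material.

## 2 Problem Statement

Let $D$ be a set of $K\ge2$ points, let $T\geq 2$, and let $k$ be a kernel with $k(x,x)\le1$. The function $f$ lies in $\mathcal F=\{f:\|f\|_k\le1\}\subseteq[-1,1]^D$. Its maximizer, with ties broken in a fixed order, is $x^*$. We write $\Delta_f(x)=\max f-f(x)$ and

$$R_T=\sum_{t=1}^T\Delta_f(x_t),\qquad \gamma_T=\max_{x_1,\dots,x_T}\tfrac12\ln\det\big(I+[k(x_s,x_t)]_{s,t}\big),\qquad \mathsf B_T=\sqrt{T(1+\gamma_T)}.$$

A *plan* $\omega=(c_1,\dots,c_T)$ consists of functions $c_t:D^t\to\mathbb R$ with $\sum_t|c_t(x_1,\dots,x_t)|\le C$ for every action sequence. The set of plans is $\Omega_C$. At time $t$, the player chooses $x_t$ and observes

$$\tilde y_t=f(x_t)+\epsilon_t+c_t(x_1,\dots,x_t),\qquad \epsilon_t\sim\mathcal N(0,1)\text{ i.i.d.}$$

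An *attack* draws $\omega$ at random given $f$ and the noise sequence $\epsilon$, independently of the player's private randomness. The law of $(c_1,\dots,c_t)$ may depend only on $(f,\epsilon_1,\dots,\epsilon_t)$.

We call it a **$b$-bit attack** if there is a *reference law* $\Pi$ on $\Omega_C$ such that

$$\mathbb P(\omega\in A\mid f,\epsilon)\le2^b\,\Pi(A)\qquad\text{for all }A,f,\epsilon. \tag{1}$$

For example, (1) holds if the adversary acts on a $b$-bit message from someone who knows $f$. For $b=0$, the plan is independent of $(f,\epsilon)$ and we call the attack *uninformed*. It still adapts to all actions, including the current one.

Fix $\delta\in(0,1)$. We define $\mathsf R_b$ as the infimum of all $R$ with the following property: for every prior on $\mathcal F$, some algorithm has $\mathbb P(R_T>R)\le\delta$ under every $b$-bit attack. The algorithm knows the prior, $T$, $C$ and $b$.

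The prior gives ignorance a meaning. In a worst case over both $f$ and the attack, the attack could simply have $f$ hard-wired.

### 2.1 Standard (fully informed) setting

Dropping (1) gives the adversary of [3, 4], which is at least as strong as that of [2]. Let $\mathsf R_{\rm full}$ be the infimum of all $R$ such that a single algorithm has $\mathbb P(R_T>R)\le\delta$ for every $f\in\mathcal F$ and every attack. Clearly $\mathsf R_b\le\mathsf R_{\rm full}$.

**Conventions.** The law of the sum of $m$ independent plans from $\Pi$ is $\Pi^{*m}$, and it is supported on $\Omega_{mC}$. An *allocation* is a function $\xi:D\to[0,\infty)$, viewed as a measure with total mass $|\xi|$. Mutual information is in nats. A procedure that needs more than $T$ rounds is stopped at time $T$. In the analysis we let it continue without corruption, which can only increase its regret.

## 3 Uninformed Adversary Setting

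In this section, the attack is uninformed and its law $\Pi$ is known. For later use, we allow any noise variance in $[1,2]$. Set

$$\ell=\ln(KT),\quad \ell_\delta=\ln(e\ell/\delta),\quad q=\lceil(\ell/\ell_\delta)^{1/3}\rceil,\quad \rho=\max\{2,(KT)^{1/q}\},\quad S=q^2,$$

$$\beta=\frac{\delta}{5S},\quad m=\Big\lceil\frac{\ln K}{2\beta^2}\Big\rceil,\quad \bar C=m^SC,\quad W=\frac{100}{\beta^2}\Big(\mathsf B_T\sqrt{\ln(2T)}+\bar C\Big).$$

A *batch* plays $n\le T$ independent draws from a distribution $p$ and produces a function $U:D\to\mathbb R$. It is *valid* if

$$U(x^*)\ge f(x^*)\qquad\text{and}\qquad n\sum_xp(x)\big(U(x)-f(x)\big)_+\le W. \tag{2}$$

Thus $U$ must be an upper confidence bound only at $x^*$, and tight only on average.

**Lemma 1.** *Let $\mathcal G$ be a random variable that determines $p$, $n$ and the points played so far. Suppose that, given $(f,\omega,\mathcal G)$, the points and noise of the next batch are fresh independent draws. If $\omega\in\Omega_{\bar C}$ and*

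$$I(x^*;\omega\mid\mathcal G)\le2\beta^2, \tag{3}$$

*then a function $U$ can be computed from $\mathcal G$ and the batch so that (2) holds with probability at least $1-4\beta$.*

The width at $x$ is enlarged in proportion to $\mathbb P(x^*=x\mid\mathcal G)/p(x)$. The adversary can break the bound only on a set of small posterior probability. By (3), it cannot aim this set at $x^*$.

Algorithm 1 converts valid batches into low regret using few batches. Phase $h$ starts with an interval $(l,l+a_h]$ containing $\max f$, where $a_h=3\rho^{1-h}$. Let $n_h=2\rho^2W/a_h$. We assume $n_1<T$, since otherwise every algorithm has $R_T\le2\rho^2W$.

> **Algorithm 1: Elimination with growing weights**
>
> Initialize $l=-2$. For $h=1,2,\dots$ while $n_h<T$:
>
> 1. Set $\xi(x)=1/K$ for all $x$.
> 2. While $\xi\ne0$:
>    - Play a batch with $p=\xi/|\xi|$ and $n=\lceil|\xi|\rceil$, and obtain $U$.
>    - Let $\theta$ be the smallest number $\ge l$ with $\rho\,\xi(\{U>\theta\})\le n_h$.
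>    - Store $\theta$ and the restriction of $\xi$ to $\{U\ge\theta\}$.
>    - Set $\xi\leftarrow\rho\,\xi\,\mathbf 1\{U>\theta\}$.
> 3. Let $\theta_h$ be the largest threshold of this phase. Let $\pi$ be the measure stored with it, normalized (arbitrary if it is zero). Set $l\leftarrow\theta_h-a_{h+1}$.
>
> Sample from the last $\pi$ in all remaining rounds.

To enforce (3), we run the batches through the following recursion. The procedure $\mathcal A_j(\Pi)$ executes the first $j$ batches of Algorithm 1, and $\mathcal A_0$ does nothing.

> **Algorithm 2: Nested decoys, $\mathcal A_j(\Pi)$**
>
> 1. Privately draw plans $\omega^1,\dots,\omega^{m-1}$ independently from $\Pi$.
> 2. Run $\mathcal A_{j-1}(\Pi^{*m})$, adding the corruptions of these plans to each observation passed to it. Let $H$ record its actions, the observations it received, and its internal randomness.
> 3. Execute batch $j$ without adding these corruptions. Compute $U$ by Lemma 1 with $\mathcal G=(H,\omega^1,\dots,\omega^{i-1})$, where $i\le m$ is a deterministic index for which (3) holds.

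### 3.1 Analysis

**Lemma 2.** *Algorithm 1 uses at most $S$ batches. If they are all valid with probability at least $1-\alpha$, then $R_T\le3(S+1)\rho^2W/\beta$ with probability at least $1-\alpha-\beta$.*

**Lemma 3.** *Let the attack be uninformed with law $\Pi$ on $\Omega_{C'}$, where $m^jC'\le\bar C$. Then the index $i$ in Algorithm 2 exists, and all batches of $\mathcal A_j(\Pi)$ are valid with probability at least $1-4j\beta$.*

Lemma 3 is the central step. The inner procedure sees only the sum of $m$ plans, so the real plan is exchangeable with the decoys. Together they carry at most $\ln K$ nats about $x^*$. After conditioning on a suitable number of decoys, the real plan carries at most $(\ln K)/m$.

For a sufficiently large universal constant $c$, which may change between statements, define

$$\Lambda=\exp\Big(c\big(\ell^{2/3}\ell_\delta^{1/3}+\ell_\delta\big)\Big).$$

We have $\Lambda=T^{o(1)}$ whenever $K\le T^{O(1)}$ and $\delta\ge T^{-o(1)}$.

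**Theorem 4.** *Fix a prior on $\mathcal F$ and an uninformed attack with law $\Pi$ on $\Omega_C$. Running $\mathcal A_S(\Pi)$ and then sampling from $\pi$ gives $R_T\le\Lambda(\mathsf B_T+C)$ with probability at least $1-\delta$.*

## 4 Partially Informed Adversary Setting

Decoys also turn a $b$-bit attack into an uninformed one with a larger budget.

**Lemma 5.** *Let $\omega$ satisfy (1), and let $\omega^+$ be the sum of $\omega$ and $J-1$ independent draws from $\Pi$. The law of $(f,\epsilon,\omega^+)$ is within total variation distance $\frac12\sqrt{2^b/J}$ of the law under which $\omega^+\sim\Pi^{*J}$ is independent of $(f,\epsilon)$.*

A minimax argument then removes the need to know both $\Pi$ and the prior.

**Theorem 6.** *For every kernel and all $b,C\ge0$, the bound*

$$R_T\le\Lambda\big(\mathsf B_T+2^bC\big)\quad\text{with probability at least }1-\delta$$

*is attainable in each of the following senses:*

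1. *For every prior on $\mathcal F$, one algorithm attains it against all $b$-bit attacks.*
2. *For every reference law $\Pi$, one algorithm attains it for every fixed $f\in\mathcal F$ and every attack satisfying (1).*

Part 2 needs no prior. With $b=0$, it covers any known corruption process that is independent of $(f,\epsilon)$, with arbitrary memory and dependence on the actions.

## 5 Matching Lower Bound

We show that whenever a fully informed adversary forces regret $R$, about $\log_2(R/C)$ bits suffice to force nearly the same regret. Throughout this section, $C\ge1$ and $\delta\le1/50$.

Let $\psi(a)=\min\{a^2,|a|/C\}$. For $\bar f\in\mathcal F/2$ with maximizer $x_0$, and for $r>0$, define

$$w(x)=\Delta_{\bar f}(x)+r,\qquad G=\Big\{g\in\mathcal F/2:\ \max_x\frac{|g(x)-g(x_0)|}{w(x)}=1\Big\}.$$

We call $(\bar f,r)$ *$R$-verifiable* if some allocation $\xi$ satisfies

$$\sum_x\xi(x)w(x)=R\qquad\text{and}\qquad\sum_x\xi(x)\psi(g(x))\ge1\ \text{ for all }g\in G.$$

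Such an allocation costs regret at most $R$ under $\bar f$. It exposes every perturbation in $G$ despite both noise and corruption.

**Lemma 7.** *If $R\ge1$ and every pair with $r\ge R/T$ is $R$-verifiable, then $\mathsf R_{\rm full}\le c_1\delta^{-1}\ln^2(KT/\delta)\,R$, where $c_1\ge1$ is universal.*

**Lemma 8.** *Let $\kappa=2^{-11}$ and $R\ge2/\kappa$. If some pair with $r\ge R/T$ is not $R$-verifiable and $\lfloor2^b\rfloor\ge(R/C)\ln K$, then $\mathsf R_b\ge\kappa R/3$.*

**Theorem 9.** *There is a universal $c_2>0$ such that, for every kernel and every $b\ge0$,*

$$1+\mathsf R_b\ \ge\ \frac{c_2\,\delta}{\ln^2(KT/\delta)}\min\{2^bC,\mathsf R_{\rm full}\}.$$

*Consequently, if $K\le T^{O(1)}$ and $\delta\ge T^{-o(1)}$, then uniformly over kernels, $b$ and $C$,*

$$\mathsf B_T+\mathsf R_b=T^{\pm o(1)}\Big(\mathsf B_T+\min\{2^bC,\mathsf R_{\rm full}\}\Big).$$

In particular, knowing the prior gives essentially no worst-case advantage when $b$ is large. The improvement for small $b$ comes from the adversary's ignorance.

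**Matérn kernel.** On $[0,1]^d$ with $C\le T$, Appendix I gives

$$\Omega\Big(\min\big\{2^bC,\ C^{\frac\nu{\nu+d}}T^{\frac d{\nu+d}}\big\}\Big)\ \le\ 1+\mathsf R_b\ \le\ T^{o(1)}\Big(T^{\frac{\nu+d}{2\nu+d}}+2^bC\Big).$$

For $\nu=d$ and $C=T^{2/3}$, an informed adversary forces regret $\Omega(T^{5/6})$. Against an uninformed one, the uncorrupted rate $T^{2/3+o(1)}$ is attainable.

**Linear kernel.** With polynomially many arms in $\mathbb R^d$, the regret is $T^{o(1)}(\sqrt{dT}+2^bC)$. Misspecification of size $\varepsilon$ that is independent of $f$ is the case $b=0$, $C=\varepsilon T$. It costs $\varepsilon T^{1+o(1)}$, without the factor $\sqrt d$ of [16].

**Dependence on $\delta$.** By (1), the failure probability under a $b$-bit attack is at most $2^b$ times that under the uninformed attack $\Pi$. Hence $\mathsf R_0$ at level $2^{-b}\delta$ is at least $\mathsf R_b$ at level $\delta$. Some polynomial dependence on $1/\delta$ is therefore unavoidable.

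## 6 Conclusion

For every kernel, the cost of corruption is $2^bC$ up to subpolynomial factors, until it saturates at the fully informed value. The polynomial amplification in earlier lower bounds requires an adversary that knows where to attack.

The results have three limitations. They are information-theoretic, since the algorithms use exact posteriors and a minimax theorem. They require $b$ and $C$ to be known. Finally, reading the rewards counts towards $b$, so an adversary that reads many of them may be fully informed in effect. We do not know whether $\Lambda$ can be made polylogarithmic.

# Supplementary Material

We use two standard facts.

- **VC bounds** (see [7]). A class of sets of VC dimension at most $v$ has at most $(n+1)^v$ traces on $n$ points. The empirical measure $p_n$ of $n$ independent draws from $p$ satisfies $\mathbb E\sup_A(p(A)-p_n(A))\le2\sqrt{2v\ln(n+1)/n}$. The sets $\{g>0\}$, for $g$ in a $v$-dimensional function space, form such a class.
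- **Minimax theorem** [15]. Let $X$ be convex and $Y$ convex and compact. If $\varphi$ is affine in each argument and continuous in the second, then $\inf_X\max_Y\varphi=\max_Y\inf_X\varphi$.

## A Proof of Lemma 1 (Confidence Bound at the Maximizer)

Denote the points of the batch by $\mathbf x=(x_1,\dots,x_n)$, and its corruptions and noise by $\mathbf c$ and $\boldsymbol\epsilon$.

**Truncation.** Let $\phi(x)=k(x,\cdot)$, and let $\lambda_i$ be the eigenvalues of $\Sigma=\sum_xp(x)\,\phi(x)\otimes\phi(x)$. The GP posterior variances with unit regularization satisfy $\sum_{t\le n}\sigma_{t-1}^2(x_t)\le(2/\ln2)\gamma_T$ [24]. Convexity of the matrix inverse gives $\mathbb E\,\sigma_{t-1}^2(x_t)\ge\operatorname{tr}(\Sigma(I+n\Sigma)^{-1})$. Hence

$$\sum_i\frac{n\lambda_i}{1+n\lambda_i}\le3\gamma_T.$$

Let $V$ be the span of the eigenfunctions with $n\lambda_i\ge\beta^2$, and let $N=\dim V$. Decompose $f=f_V+f_\perp$ and $\phi=\phi_V+\phi_\perp$ orthogonally, and set $\tau(x)=\|\phi_\perp(x)\|_k$. Then $|f_V|\le1$, $|f_\perp|\le\tau$, and

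$$N\le\frac{6\gamma_T}{\beta^2},\qquad\sum_xp(x)\tau(x)^2\le\frac{6\gamma_T}n,\qquad n\sum_xp(x)f_\perp(x)^2\le\beta^2. \tag{4}$$

**Estimator.** On $\mathbb R^n$, define the seminorm

$$|z|_*=\max_{g\in V}\Big|\sum_tz_t\operatorname{sgn}g(x_t)\Big|,\qquad\text{with }\operatorname{sgn}0=-1.$$

It is at most $\|z\|_1$, with equality on $V_n=\{g(\mathbf x):g\in V\}$. Among the minimizers of $|z-v|_*$ over $v\in V_n$, let $\mathcal M(z)$ be the one closest to $z$ in Euclidean distance. Then

$$\mathcal M(z+v)=\mathcal M(z)+v\quad(v\in V_n),\qquad\|\mathcal M(z)\|_1\le2|z|_*.$$

Write $\tilde{\mathbf y}=f_V(\mathbf x)+\mathbf c+\boldsymbol\epsilon'$, where $\boldsymbol\epsilon'=\boldsymbol\epsilon+f_\perp(\mathbf x)$. Let $\hat g$ and $\zeta$ be the minimum-norm elements of $V$ that interpolate $\mathcal M(\tilde{\mathbf y})$ and $\mathcal M(\mathbf c+\boldsymbol\epsilon')$, respectively.

Call $x$ *spanned* if $\phi_V(x)\in\operatorname{span}\{\phi_V(x_t):t\le n\}$. At such points, $\hat g=f_V+\zeta$. So if $\bar g$ is $\hat g$ clipped to $[-1,1]$ and $\bar\zeta=\min\{|\zeta|,2\}$, then $|\bar g-f|\le\bar\zeta+\tau$ at spanned points.

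Let $Q(x)=\mathbb P(x^*=x\mid\mathcal G)$. At spanned points with $p(x)>0$, define

$$U(x)=\bar g(x)+\tau(x)+\frac{W\,Q(x)}{2np(x)},$$

and set $U(x)=1$ elsewhere. Also define

$$Z=n\sum_xp(x)\big[\bar\zeta(x)+2\tau(x)+2\cdot\mathbf 1\{x\text{ not spanned}\}\big],\qquad\mathcal B=\Big\{x:np(x)\bar\zeta(x)>\tfrac12WQ(x)\Big\}.$$

Then (2) holds whenever $x^*\notin\mathcal B$ and $Z\le W/2$. Moreover, $Q(\mathcal B)\le2Z/W$.

**Removing $f_\perp$.** Both $Z$ and $\mathcal B$ are functions of $(\mathcal G,\omega,\mathbf x,\boldsymbol\epsilon')$. By (4) and Pinsker's inequality, replacing $\boldsymbol\epsilon'$ by $\boldsymbol\epsilon$ changes the joint law of these variables and $f$ by at most $\beta/2$ in total variation. We make this replacement from now on.

**Bounding $Z$.** Condition on $\mathcal G$, and let $\Gamma=(N+1)\ln(n+1)$. The quantity $|\boldsymbol\epsilon|_*$ is a maximum of at most $2(n+1)^N$ centered Gaussians of variance at most $2n$. Therefore

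$$\mathbb E\sum_t|\zeta(x_t)|\le2\bar C+4\sqrt{n\Gamma}.$$

Write $\bar\zeta=\int_0^2(\mathbf 1\{\zeta>u\}+\mathbf 1\{-\zeta>u\})\,du$, and apply the VC bound to the sets $\{g>u\}$ with $g\in V$ and $u\in\mathbb R$. This gives

$$\mathbb E\Big[n\sum_xp(x)\bar\zeta(x)\Big]\le2\bar C+16\sqrt{n\Gamma}.$$

Among $n+1$ vectors in $V$, at most $N$ lie outside the span of the others. By symmetry, the expected $p$-mass of unspanned points is at most $\min\{1,N/n\}\le\sqrt{N/n}$. Together with (4), this yields

$$\mathbb EZ\le2\bar C+20\sqrt6\,\beta^{-1}\mathsf B_T\sqrt{\ln(2T)}\le\beta W/2.$$

Thus $\mathbb P(Z>W/2)\le\beta$ and $\mathbb E\,Q(\mathcal B)\le\beta$.

**Protecting $x^*$.** Given $(\mathcal G,\omega)$, the set $\mathcal B$ is independent of $x^*$. By (3) and Pinsker's inequality, the law of $x^*$ given $(\mathcal G,\omega)$ is within expected total variation distance $\beta$ of $Q$. Hence $\mathbb P(x^*\in\mathcal B)\le2\beta$.

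The total failure probability is at most $\beta/2+\beta+2\beta\le4\beta$. ∎

## B Proof of Lemma 2 (Regret from Valid Batches)

**Number of batches.** After $i$ batches of phase $h$, each surviving point has weight $\rho^i/K$, while $|\xi|\le n_h<T$. Since $\rho^q/K\ge T$, a phase has at most $q$ batches, each of size at most $T$. Since $n_{q+1}\ge\rho^q\ge T$, there are at most $q$ phases.

**Invariant.** Let $f^*=\max f$. We claim that, as long as batches are valid, phase $h$ starts with $l<f^*\le l+a_h$. This holds for $h=1$.

During phase $h$, the point $x^*$ leaves the support in some batch. In that batch $\theta\ge U(x^*)\ge f^*$, so $\theta_h\ge f^*>l$. In the batch attaining $\theta_h$, minimality of the threshold then implies $\xi(\{U\ge\theta_h\})>n_h/\rho$. By (2),

$$\theta_h-\sum_x\pi(x)f(x)\le\frac{\rho W}{n_h}=\frac{a_{h+1}}2.$$

Therefore

$$\theta_h-a_{h+1}<\sum_x\pi(x)f(x)\le f^*\le\theta_h. \tag{5}$$

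This proves the claim for $h+1$.

**Regret.** Condition on $f$ and the past, and suppose that all earlier batches are valid. The first batch of a phase has regret at most $2$. In a later batch, each surviving point has $U(x)>l$ for the preceding $U$, so $\Delta_f\le a_h+(U-f)_+$ there. The expected regret of that batch is at most

$$a_hn_h+\rho W+2\le3\rho^2W.$$

If $h$ is the last phase, (5) bounds the expected regret of the remaining rounds by $Ta_{h+1}\le n_{h+1}a_{h+1}=2\rho^2W$.

Thus $\mathbb E[R_T\mathbf 1\{\text{all batches valid}\}]\le3(S+1)\rho^2W$. Markov's inequality completes the proof. ∎

## C Proof of Lemma 3 (Effect of the Decoys)

We use induction on $j$, the case $j=0$ being trivial. Denote the real plan by $\omega^m$.

The inner procedure faces the plan $\omega^1+\dots+\omega^m$. This is an uninformed attack with law $\Pi^{*m}$ and budget $mC'$. By induction, its batches are all valid with probability at least $1-4(j-1)\beta$.

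The record $H$ is a function of $f$, the noise, the inner procedure's randomness, and the sum of the plans. Hence the law of $(f,H,\omega^1,\dots,\omega^m)$ is invariant under permutations of the plans. By the chain rule,

$$\sum_{i=1}^mI(x^*;\omega^i\mid H,\omega^1,\dots,\omega^{i-1})\le\ln K.$$

Choose $i$ to minimize the summand. This choice depends only on the prior and the known parameters. By permutation invariance,

$$I(x^*;\omega^m\mid H,\omega^1,\dots,\omega^{i-1})=I(x^*;\omega^i\mid H,\omega^1,\dots,\omega^{i-1})\le\frac{\ln K}m\le2\beta^2.$$

Since $i\le m$, the player knows $\mathcal G=(H,\omega^1,\dots,\omega^{i-1})$. This variable determines the past actions and the parameters of batch $j$. The batch starts at a stopping time and the plans are independent of the noise, so its noise is fresh.

By Lemma 1, batch $j$ is invalid with probability at most $4\beta$. If Algorithm 1 has already finished its batches, we apply the lemma to a dummy batch that is never played. A union bound completes the induction. ∎

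## D Proof of Theorem 4 (Regret Against an Uninformed Attack)

By Lemmas 2 and 3, with probability at least $1-(4S+1)\beta\ge1-\delta$,

$$R_T\le300(S+1)\beta^{-3}\rho^2\Big(\mathsf B_T\sqrt{\ln(2T)}+m^SC\Big).$$

Since $q\le2\ell$, the logarithms of $S+1$, $1/\beta$, $m$ and $\ln(2T)$ are all $O(\ell_\delta)$. Moreover,

$$\ln\rho\le1+\ell^{2/3}\ell_\delta^{1/3},\qquad S\ln m=O\big(\ell^{2/3}\ell_\delta^{1/3}+\ell_\delta\big).$$

Every prefactor is therefore absorbed into $\Lambda$. ∎

## E Proof of Lemma 5 (Hiding the Attack)

Condition on $(f,\epsilon)$, and let $v\le2^b$ be the density of $\omega$ with respect to $\Pi$. Insert $\omega$ at a uniformly random position among the other draws. The resulting tuple has density $\frac1J\sum_{i=1}^Jv(\omega^i)$ with respect to $\Pi^J$.

Under $\Pi^J$, this density has mean $1$ and variance at most $J^{-1}\int v^2\,d\Pi\le2^b/J$. By Cauchy–Schwarz, the total variation distance is at most $\frac12\sqrt{2^b/J}$. Summing the plans and averaging over $(f,\epsilon)$ cannot increase it. ∎

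## F Proof of Theorem 6 (Regret Against a $b$-Bit Attack)

Call an algorithm *dithered* if it adds independent $\mathcal N(0,1)$ noise to each observation before using it. This class is closed under random mixtures.

**Known prior and known $\Pi$.** Let $J=\lceil4\cdot2^b/\delta^2\rceil$. Dither the observations and add the corruptions of $J-1$ draws from $\Pi$. Then run the algorithm of Theorem 4 with law $\Pi^{*J}$, budget $JC$, noise variance $2$ and failure probability $\delta/4$.

By Lemma 5, the claimed bound fails with probability at most $\delta/2$, after factors of $1/\delta$ are absorbed into $\Lambda$. This step uses only (1), so it holds even if the plan depends on future noise.

**Part 1.** Let $\bar\Omega\subseteq\Omega_C$ be a finite $\eta$-net in the maximum norm, with $\eta=\delta/(2\sqrt T)$. Rounding plans to $\bar\Omega$ preserves the $b$-bit property. For a dithered algorithm, it changes the law of the actions given $(f,\epsilon,\omega)$ by at most $\eta\sqrt T/2=\delta/4$ in total variation.

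An attack on $\bar\Omega$ is described by functions $a_\omega(f,\epsilon)\ge0$ satisfying

$$\sum_\omega a_\omega=1,\qquad\sum_\omega\|a_\omega\|_\infty\le2^b.$$

These tuples form a convex, weak\*-compact set in a finite product of $L^\infty$ spaces over the law of $(f,\epsilon)$. Each satisfies (1) almost surely, with $\Pi(\omega)\propto\|a_\omega\|_\infty$.

The failure probability is affine and weak\*-continuous in the tuple, and affine under mixtures of algorithms. The first step shows that the value of this game is at most $\delta/2$. By the minimax theorem, one dithered algorithm fails with probability at most $3\delta/4$ against every tuple. Undoing the rounding gives $\delta$.

**Part 2.** By Lemma 5, at a cost of $\delta/4$ it suffices to handle the uninformed attack $\Pi^{*J}$. Take a finite $\eta$-net of $\mathcal F$ in the maximum norm, with $\eta=\delta/(2T)$.

For each prior on the net, Theorem 4 gives failure probability $\delta/4$. By the minimax theorem, one algorithm fails with probability at most $\delta/2$ at every net point. Moving from a net point to $f$ changes the law of the actions by at most $\eta\sqrt T/2\le\delta/4$, and the regret by at most $2\eta T\le1$. ∎

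## G Proof of Lemma 7 (Verifiability Implies Low Regret)

**Linear estimators.** Fix a verifiable pair with allocation $\xi$. Define

$$\mathcal U=\Big\{u\in\mathbb R^D:\|u\|_\infty\le\tfrac1C,\ \sum_z\xi(z)u(z)^2\le1\Big\},\qquad\langle u,g\rangle=\sum_z\xi(z)u(z)g(z).$$

For $g\in G$, let $u$ be $g$ clipped to $[-1/C,1/C]$, and let $\Psi=\sum_z\xi(z)\psi(g(z))\ge1$. Since $u^2\le ug=\psi(g)$, we have $u/\sqrt\Psi\in\mathcal U$ and $\langle u/\sqrt\Psi,g\rangle\ge1$.

If $g\in\mathcal F/2$ has $a=\max_x|g(x)-g(x_0)|/w(x)>1$, then $g/a\in G$. It follows that for every $g\in\mathcal F/2$ and every $x$,

$$\frac{g(x)-g(x_0)}{w(x)}\le1+\max_{u\in\mathcal U}\langle u,g\rangle.$$

By the minimax theorem and the symmetry of $\mathcal F$, each $x$ has some $u_x\in\mathcal U$ with

$$\Big|\frac{f(x)-f(x_0)}{w(x)}-\langle u_x,f\rangle\Big|\le2\qquad\text{for all }f\in\mathcal F. \tag{6}$$

**Concentration.** Play $n=\lceil|\xi|\rceil$ draws from $\xi/|\xi|$. Let $v=(|\xi|/n)u_x$ and $\hat d(x)=w(x)\sum_tv(x_t)\tilde y_t$. Then

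$$|v|\le1/C\le1,\qquad n\,\mathbb Ev^2\le1,\qquad n\,\mathbb E[vf]=\langle u_x,f\rangle.$$

Corruption changes $\sum_tv(x_t)\tilde y_t$ by at most $1$. Using $e^z\le1+z+z^2$ for $z\le3/2$, we get

$$\mathbb E\,e^{\pm v(x_t)(f(x_t)+\epsilon_t)}=\mathbb E\,e^{\pm vf+v^2/2}\le\exp\big(\pm\mathbb E[vf]+3\,\mathbb Ev^2\big).$$

Let $L=6+\ln(4KT/\delta)$. By Chernoff's bound and (6), with probability at least $1-\delta/(2T)$,

$$|\hat d(x)-(f(x)-f(x_0))|\le Lw(x)\qquad\text{for all }x. \tag{7}$$

**Epochs.** Let $\hat f_0=0$ and $\varepsilon_j=2^{-j}$. While $\varepsilon_j/(24L)\ge R/T$, epoch $j$ runs the procedure above for the pair $(\hat f_j/(24L),\varepsilon_j/(24L))$. It then picks any $\hat f_{j+1}\in\mathcal F$ that satisfies (7) in place of $f$, or $0$ if there is none. After the last epoch, we play a maximizer of the latest estimate.

There are at most $\log_2T$ epochs, so (7) holds in all of them with probability at least $1-\delta/2$. We show that, as long as it holds,

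$$|\Delta_{\hat f_j}-\Delta_f|\le\tfrac12\Delta_f+\varepsilon_j. \tag{8}$$

This is true for $j=0$ because $\Delta_f\le2$. Given (8), the function $w$ of epoch $j$ satisfies

$$\frac{\Delta_f}{48L}\le w\le\frac{\Delta_f+\varepsilon_j}{12L}. \tag{9}$$

By (7), $\hat f_{j+1}$ equals $f+\eta$ up to an additive constant, where $|\eta|\le2Lw\le(\Delta_f+\varepsilon_j)/6$. A maximizer $\hat x$ of $f+\eta$ has $\Delta_f(\hat x)\le\eta(\hat x)-\eta(x^*)$, which forces $\Delta_f(\hat x)\le\varepsilon_j$.

The difference $\max(f+\eta)-\max f$ lies between $\eta(x^*)$ and $\eta(\hat x)$, so its magnitude is at most $\varepsilon_j/3$. Hence $|\Delta_{\hat f_{j+1}}-\Delta_f|\le\Delta_f/6+\varepsilon_j/2$, which gives (8) for $j+1$.

**Regret.** By (9), an epoch that starts with (8) has expected regret at most $48LR+2$. By (8) and the stopping rule, the final point has gap at most $48LR/T$. Markov's inequality at level $\delta/2$ completes the proof. ∎

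## H Proof of Lemma 8 (An Attack Using Few Bits)

**Step 1: Few alternatives.** Let $M=\lfloor2^b\rfloor$. We find $g_1,\dots,g_M\in G$ with

$$\frac1M\sum_{i=1}^M\psi(g_i(x))\le\frac{8w(x)}R\qquad\text{for all }x. \tag{10}$$

Since the pair is not verifiable, the minimax theorem gives a random $g\in G$ with $\mathbb E\,\psi(g(x))\le w(x)/R$ for all $x$. Condition on the event $\psi(g(x_0))\le2r/R$, which has probability at least $1/2$.

Now $Y(x)=R\psi(g(x))/w(x)$ has mean at most $2$. Since $|g(x)|\le2\max\{|g(x_0)|,w(x)\}$ and $\psi(2a)\le4\psi(a)$, we also have $Y(x)\le\max\{8,4R/C\}$.

If $R\le2C$, then (10) is immediate. Otherwise let $A=4R/C$, so that $\mathbb Ee^{Y(x)/A}\le e^{2(e-1)/A}$. For $M$ independent copies,

$$\mathbb E\max_x\frac1M\sum_iY_i(x)\le\frac{A\ln K}M+2(e-1)<8.$$

Some realization therefore satisfies (10).

**Step 2: The instance.** Give prior weight $1/2$ to $\bar f$, and weight $1/(4M)$ to each $\bar f\pm g_i$. Associate the zero plan with $\bar f$. With $\bar f\pm g_i$, associate the plan

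$$c_t=\mp g_i(x_t)\,\mathbf 1\Big\{|g_i(x_t)|>\tfrac1C,\ \sum_{s\le t}\psi(g_i(x_s))\le1\Big\}.$$

It lies in $\Omega_C$, because $|a|=C\psi(a)$ when $|a|>1/C$.

The attack uses the plan of the true function with probability $1/3$, and each other plan with probability $1/(3M)$. If some of the functions coincide, it first draws the label from its conditional law given $f$. This satisfies (1) with $\Pi$ uniform over the $2M+1$ labels, since $(2M+1)/3\le2^b$.

**Step 3: Regret.** Suppose that an algorithm has $\mathbb P(R_T>\kappa R/3)\le\delta$. Let $P_0$ and $P_{i,\pm}$ be the laws of the interaction when each function is paired with its own plan. Then $P_0(R_T\le\kappa R/3)\ge1-6\delta$.

Let $n=\lceil\kappa R/r\rceil\le T$ and $\Psi_i=\sum_{t\le n}\psi(g_i(x_t))$. Since $G$ is nonempty and its elements are bounded by $1/2$, we have $r\le1$. When the regret under $\bar f$ is at most $\kappa R/3$,

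$$\sum_{t\le n}w(x_t)\le\kappa R/3+\kappa R+1\le2\kappa R.$$

By (10), at least half of the indices then satisfy $\Psi_i\le32\kappa=1/64$.

For each $i$, some $x'$ has $|g_i(x')-g_i(x_0)|=w(x')$. Bounding the maxima of $\bar f\pm g_i$ from below by their values at $x'$ and $x_0$ gives

$$\Delta_{\bar f+g_i}(x)+\Delta_{\bar f-g_i}(x)\ge\bar f(x')+\bar f(x_0)+w(x')-2\bar f(x)\ge r\qquad\text{for all }x.$$

Let $A_{i,\pm}$ be the event that $\Psi_i\le1/64$ and the first $n$ actions have regret at least $\kappa R/2$ under $\bar f\pm g_i$. The last two observations show that the average of the $2M$ probabilities $P_0(A_{i,\pm})$ is at least $(1-6\delta)/4$.

To change measure, let $P'$ be the law of the first $n$ rounds when the mean observation at time $t$ is

$$\bar f(x_t)\pm g_i(x_t)\,\mathbf 1\Big\{|g_i(x_t)|\le\tfrac1C,\ \sum_{s\le t}\psi(g_i(x_s))\le\tfrac1{64}\Big\}.$$

This law agrees with $P_{i,\pm}$ on $\{\Psi_i\le1/64\}$. Its squared mean shifts sum to at most $1/64$, so $\mathrm{KL}(P_0\|P')\le1/128$ over these rounds. By Pinsker's inequality, $P_{i,\pm}(A_{i,\pm})\ge P_0(A_{i,\pm})-1/16$. Hence

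$$\mathbb P(R_T>\kappa R/3)\ge\frac16\Big(\frac{1-6\delta}4-\frac1{16}\Big)=\frac1{32}-\frac\delta4>\delta,$$

a contradiction. ∎

## I Proof of Theorem 9 and the Matérn Bounds

**General kernels.** Let $A=c_1\delta^{-1}\ln^2(KT/\delta)$ and $R=\min\{2^bC,\mathsf R_{\rm full}\}/(2A)$. If $R<2/\kappa$, then $1\ge\kappa R/2$ and the lower bound holds.

Otherwise $AR<\mathsf R_{\rm full}$, so by Lemma 7 some pair with $r\ge R/T$ is not $R$-verifiable. Also $(R/C)\ln K\le2^{b-1}\le\lfloor2^b\rfloor$. Lemma 8 then gives $\mathsf R_b\ge\kappa R/3$.

The two-sided statement follows by combining this with Theorem 6 and $\mathsf R_b\le\mathsf R_{\rm full}$. ∎

**Matérn upper bound.** Functions in the unit RKHS ball are uniformly Hölder continuous. Restricting play to a grid of $T^{O(1)}$ points therefore adds at most $1$ to the regret. The restriction increases neither the RKHS norm nor $\gamma_T$, and it preserves (1). Apply Theorem 6 with $\gamma_T=O(T^{d/(2\nu+d)})$ [13].

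**Matérn lower bound.** Steps 2 and 3 of Appendix H hold on any domain and for any $M\le2^b$, given functions $g_i\in G$ satisfying (10).

For every $M$, the set $\mathcal F/2$ contains $M$ nonnegative bumps with disjoint supports and common height $r=\Theta(M^{-\nu/d})$ [5]. Take $\bar f=0$, and let $x_0$ be a point where all the bumps vanish. Then $w\equiv r$, and the left side of (10) is at most $r/(MC)$.

So (10) holds with $R=\min\{MC,Tr\}$, and $r\ge R/T$. Choosing $M=\lfloor\min\{2^b,(T/C)^{d/(\nu+d)}\}\rfloor$ gives $R=\Omega(MC)$, which is the claimed bound. ∎
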